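\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\operatorname{\mathbf{E}}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ugrp}{\mathbb{U}}
\newcommand{\ct}{^\dagger}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\phic}{\Phi_{\mc C}}
\newcommand{\FrN}[1]{\left\|#1\right\|_{\mathrm F}}

\title{A Short Proof of the Scrambling Bound\\ for Quantum Circuits with Haar Random Gates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Fefferman, Ghosh and Zhan. In a circuit of independent Haar random $k$-qubit gates, if a path of $D$ gates joins an input qubit to an output qubit, then the first has influence at least $(2^{-D}\gamma)^{c_k}$ on the second, except with probability $\gamma$. The same argument proves their anti-concentration inequality for the unitary Haar measure. It uses the factorization of a polynomial in one variable, Gaussian elimination, and the invariance of the Haar measure.

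A separate variant of the argument gives $c_k=O(k)$. It also shows that a degree-$d$ polynomial $F$ in the entries of a Haar random unitary and their conjugates, if not identically zero on the group, satisfies $\Pr[|F|^2\le\eps\E|F|^2]\le 160d\cdot\eps^{1/(40d)}$ in every dimension.
\end{abstract}

\section{Introduction}

Random quantum circuits are a standard model for the spreading of quantum information by local interactions. As such a circuit gets deeper, each output qubit remembers less about each input qubit. Fefferman, Ghosh and Zhan \cite{FGZ} showed that this loss is typically no faster than exponential in the depth. They applied the result to approximate unitary designs, and to testing and learning shallow random circuits.

This paper gives a short proof of their main theorem.

\begin{theorem}[{\cite[Theorem 1.1]{FGZ}}]\label{thm:mixing}
Let the gates of a circuit $\mc C$, on any fixed architecture, be independent Haar random $k$-qubit unitaries. Choose an input qubit and an output qubit joined by a path of $D$ gates. Put the remaining inputs in any fixed joint state, and let $\phic$ be the resulting channel from the chosen input to the chosen output.

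For every $\gamma>0$, with probability at least $1-\gamma$ over $\mc C$, all single-qubit states $\rho,\rho'$ simultaneously satisfy
\[
\FrN{\phic(\rho)-\phic(\rho')}\ \ge\ (2^{-D}\gamma)^{c_k}\FrN{\rho-\rho'},
\]
where one can take $c_k=12\cdot4^k$.
\end{theorem}

The whole proof is in Sections~\ref{sect:prelim}--\ref{sect:mixing}. We point out three of its features.
\begin{itemize}
\item No integral over the unitary group is evaluated. We use only the invariance of the Haar measure.
\item The constant $c_k$ is explicit. In \cite{FGZ} it comes from a compactness argument.
\item Only the $D$ gates on the path have to be random. The other gates may be fixed arbitrarily.
\end{itemize}

\subsection{Main Technical Tool: A Negative Moment Bound}

We bound one negative moment of a polynomial in several independent Haar random unitaries (Theorem~\ref{thm:moment}). For a single unitary, this gives the main technical result of \cite{FGZ}, an analogue of the Carbery--Wright inequality \cite{CW}.

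\begin{theorem}[{cf.\ \cite[Theorem 1.6]{FGZ}}]\label{thm:anticc}
Let $U$ be Haar random in $\ugrp(n)$ and let $d\ge1$. Let $F$ be a polynomial of degree at most $d$ in the entries of $U$ and $U\ct$ that is not identically zero on $\ugrp(n)$. For every $\eps>0$,
\[
\Pr\big[|F|^2\le\eps\E|F|^2\big]\le 2^{n^2}\cdot\eps^{1/(8d)}.
\]
\end{theorem}

The assumption $F\not\equiv0$ is necessary, and is implicit in \cite{FGZ}. The explicit bound $O(n^3d)\cdot\eps^{1/(4n^2d)}$ reported there is also recovered; see the remark ending Section~\ref{sect:anticc}.

With a little more work the dimension disappears altogether. We prove the next theorem in Section~\ref{sect:free}, and deduce that Theorem~\ref{thm:mixing} holds with $c_k=O(k)$. That section is not needed for the two theorems above.

\begin{theorem}\label{thm:free}
Under the assumptions of Theorem~\ref{thm:anticc}, for every $\eps>0$,
\[
\Pr\big[|F|^2\le\eps\E|F|^2\big]\le 160d\cdot\eps^{1/(40d)}.
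\]
\end{theorem}

\begin{remark}
It is stated without proof in \cite{FGZ} that the prefactor has to grow with $n$. Theorem~\ref{thm:free} shows that this is not so when $|F|^2$ is compared with its mean. When it is compared with its maximum, the prefactor and the exponent indeed cannot both be independent of $n$, as $F=\Tr\,U$ shows.
\end{remark}

\subsection{Related Works}

The original proof \cite{FGZ} has two parts. Anti-concentration is proved in four stages, by induction over the entries and columns of $U$. This requires showing that certain conditional expectations are polynomials, for which Wick's theorem is used. The circuit is then analyzed layer by layer. A three-dimensional subspace is tracked along the path, compactness of a Grassmannian gives a uniform estimate for each layer, and a coupling makes the losses in different layers independent. Our proof needs none of these steps. It keeps three ideas from \cite{FGZ}: factoring a polynomial on the circle, bounding a least singular value by a $3\times3$ determinant, and testing that determinant on a gate that permutes qubits.

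The closest later work is by Arunachalam, Huang and Sinha \cite{AHS}, who proved that
\[
\Pr\big[|F|\le\eps\max|F|\big]\le64n^2\cdot\eps^{1/(24\pi d)}.
\]
This settled the conjecture of \cite{FGZ} that the exponent can be independent of $n$, with a much better prefactor than that of Theorem~\ref{thm:anticc}. Their proof passes to the eigenvalues by the Weyl integration formula, interpolates down to one variable, and applies a Remez inequality for exponential sums derived from a theorem of Nazarov, Sodin and Volberg. We also pass to a torus, but ours has independent coordinates, so these tools are not needed. To bound two-site correlations in brickwork circuits, \cite{AHS} fix all but $O(D)$ gates, exhibit one good choice of the rest, and expose those gates one at a time. Section~\ref{sect:mixing} has the same plan.

Our two lemmas are classical in nature, and we prove both. Lemma~\ref{lemma:torus} is an estimate of the kind used for the Mahler measure \cite{Mah,Law}. Lemma~\ref{lemma:cover} is the decomposition of a unitary into two-level rotations \cite{Hur,RZBB}. The simplification comes from joining them through Haar invariance. Section~\ref{sect:free} also uses, and reproves, Radjavi's factorization into four reflections \cite{Rad}, a finite-dimensional counterpart of \cite{HK}. Joining two independent samples by a path of identically distributed points, as we do there, recalls the Gaussian argument of Maurey and Pisier \cite{Pis}.

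\section{Technical Overview}

\subsection{From the Torus to the Unitary Group}

Polynomials in independent uniform phases are easy to handle, because they can be factored in one variable at a time. Gaussian elimination expresses every unitary as $W(z)$, for a fixed polynomial map $W$ and some phases $z$. For uniform $z$ the matrix $W(z)$ need not be Haar random, but we do not have to know its distribution. If $U$ is Haar random, then $UW(z)$ is Haar random for each fixed $z$, and it ranges over the entire group for each fixed $U$. These two facts transfer the estimate from the torus to the group.

\subsection{One Determinant for the Whole Path}

The channel $\phic$ acts on differences of states as a $3\times3$ contraction, so its least singular value is at least the absolute value of its determinant. This determinant has constant degree in each gate. It equals $1$ when the gates on the path simply carry the input qubit to the output. One application of the negative moment bound then proves Theorem~\ref{thm:mixing}.

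\section{Preliminaries}\label{sect:prelim}

We write $\ugrp(n)$ for the unitary group and $\T$ for the unit circle in $\C$. Expectations over these groups and their products use the Haar probability measure, and $\|f\|_\infty=\max|f|$. Throughout, $d\ge1$ is an integer,
\[
t=\frac1{4d},
\]
and a negative power of $0$ is $+\infty$.

A function of $U_1,\dots,U_D\in\ugrp(n)$ has \emph{bidegree at most $d$} if it is a polynomial in their entries and the conjugates of their entries which, for each $i$, has degree at most $d$ in the entries of $U_i$ and degree at most $d$ in their conjugates. The polynomials in Theorem~\ref{thm:anticc} are of this kind. A Laurent polynomial on $\T^N$ has \emph{individual degree at most $d$} if all exponents of each variable lie in $[-d,d]$.

For an orthogonal projection $P$ on $\C^n$ and $z\in\T$, define the unitary \emph{rotation}
\[
R_P(z)=I-P+zP.
\]
It satisfies $R_P(z)R_P(w)=R_P(zw)$. Its entries are affine in $z$, and their conjugates are affine in $z^{-1}$. Therefore, if we substitute products of rotations and fixed unitaries into a function of bidegree at most $d$, with a separate variable for each rotation, we get a Laurent polynomial of individual degree at most $d$.

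A \emph{path} from an input qubit to an output qubit is a sequence of gates $G_1,\dots,G_D$ such that the input wire enters $G_1$, a wire runs directly from each $G_i$ to $G_{i+1}$, and the output wire leaves $G_D$.

\section{Anti-concentration Bound}\label{sect:anticc}

Both Theorem~\ref{thm:mixing} and Theorem~\ref{thm:anticc} come from the following estimate.

\begin{theorem}\label{thm:moment}
If $F:\ugrp(n)^D\to\C$ has bidegree at most $d$, then
\[
\E|F|^{-t}\le 2^{n^2D}\,\|F\|_\infty^{-t}.
\]
\end{theorem}

To deduce Theorem~\ref{thm:anticc}, take $D=1$. The event $|F|^2\le\eps\E|F|^2$ implies $|F|^{-t}\ge\eps^{-t/2}\|F\|_\infty^{-t}$, so by Markov's inequality it has probability at most $2^{n^2}\eps^{t/2}$.

\subsection{The Torus}

\begin{lemma}\label{lemma:torus}
If $p$ is a Laurent polynomial on $\T^N$ of individual degree at most $d$, then
\[
\E|p|^{-t}\le2^N\|p\|_\infty^{-t}.
\]
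\end{lemma}

\begin{proof}
First consider a nonzero affine function $\ell(z)=az-b$. By rotating $z$ and multiplying $\ell$ by a phase, we may assume $a,b\ge0$. Write $z=e^{2i\theta}$ with $\theta$ uniform in $[-\pi/2,\pi/2]$. Taking the imaginary part gives
\begin{equation}\label{eq:affine}
|\ell(z)|=|ae^{i\theta}-be^{-i\theta}|\ge(a+b)|\sin\theta|\ge\|\ell\|_\infty\cdot\frac{2|\theta|}{\pi}.
\end{equation}
Since $2|\theta|/\pi$ is uniform in $[0,1]$, we get $\E|\ell|^{-1/2}\le2\|\ell\|_\infty^{-1/2}$.

Now let $N=1$. The claim is trivial for $p=0$. Otherwise $z^dp(z)=\ell_1(z)\cdots\ell_{2d}(z)$ for nonzero affine functions $\ell_j$, some possibly constant. By H\"older's inequality,
\[
\E|p|^{-t}\le\prod_{j=1}^{2d}\big(\E|\ell_j|^{-1/2}\big)^{1/(2d)}\le2\prod_{j=1}^{2d}\|\ell_j\|_\infty^{-t}\le2\|p\|_\infty^{-t}.
\]

For general $N$, let $w\in\T^N$ maximize $|p|$. The one-variable case gives
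\[
\E_{z_j}|p(w_1,\dots,w_{j-1},z_j,\dots,z_N)|^{-t}\le2\,|p(w_1,\dots,w_j,z_{j+1},\dots,z_N)|^{-t}.
\]
Apply this for $j=1,\dots,N$ in turn.
\end{proof}

\subsection{Covering the Unitary Group}

\begin{lemma}\label{lemma:cover}
There are orthogonal projections $P_1,\dots,P_{n^2}$ on $\C^n$ such that
\[
W(z)=R_{P_1}(z_1)\cdots R_{P_{n^2}}(z_{n^2})
\]
maps $\T^{n^2}$ onto $\ugrp(n)$.
\end{lemma}

\begin{proof}
Let $E_j$ and $Q_j$ project onto the lines spanned by $e_j$ and by $e_{j-1}+e_j$. The matrix $R_{Q_j}(e^{2i\theta})R_{E_j}(z)$ changes only coordinates $j-1$ and $j$ of a vector $x$, and the new $j$-th coordinate is
\[
e^{i\theta}\,(i\,x_{j-1}\sin\theta+z\,x_j\cos\theta).
\]
This vanishes if we choose $\theta$ so that the two terms have the same modulus, and then $z$ so that they cancel.

Given any unitary, use such steps to clear its entries below the diagonal, taking the columns from left to right and each column from the bottom up. No step disturbs an earlier zero. After $\binom n2$ steps the matrix is triangular and unitary, hence diagonal, hence of the form $R_{E_1}(w_1)\cdots R_{E_n}(w_n)$. Undoing the steps expresses the given unitary as a product of $2\binom n2+n=n^2$ rotations. The sequence of projections is the same for every unitary.
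\end{proof}

\subsection{Proof of Theorem \ref{thm:moment}}

For $U=(U_1,\dots,U_D)\in\ugrp(n)^D$ and $z=(z^{(1)},\dots,z^{(D)})\in(\T^{n^2})^D$, let
\[
p_U(z)=F\big(U_1W(z^{(1)}),\dots,U_DW(z^{(D)})\big).
\]
For fixed $U$, this is a Laurent polynomial in $n^2D$ variables of individual degree at most $d$. Since $W$ is onto, $\|p_U\|_\infty=\|F\|_\infty$. For fixed $z$ and Haar random $U$, the arguments of $F$ are independent and Haar random. Hence, by Tonelli's theorem and Lemma~\ref{lemma:torus},
\[
\E|F|^{-t}=\E_z\E_U|p_U(z)|^{-t}=\E_U\E_z|p_U(z)|^{-t}\le2^{n^2D}\|F\|_\infty^{-t}.
\]
This proves the theorem. \qed

\section{Mixing Bound for Random Circuits}\label{sect:mixing}

\begin{proof}[Proof of Theorem~\ref{thm:mixing}]
We may assume $\gamma<1$. Let $G_1,\dots,G_D$ be the gates on the path, condition on all other gates, and let $\tau$ be the fixed state of the other inputs. Let $M$ be the restriction of $\phic$ to the three-dimensional real space of traceless Hermitian $2\times2$ matrices, equipped with the Frobenius norm. We make three observations about $\det M$.

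\emph{It bounds the influence from below.} A traceless Hermitian $2\times2$ matrix has eigenvalues $\pm\lambda$, so its trace norm is $\sqrt2$ times its Frobenius norm. Channels do not increase the trace norm, so all three singular values of $M$ are at most $1$. The least of them is therefore at least their product. Thus, for all states $\rho,\rho'$,
\begin{equation}\label{eq:det}
\FrN{\phic(\rho)-\phic(\rho')}\ge|\det M|\cdot\FrN{\rho-\rho'}.
\end{equation}

\emph{It has bidegree at most $3$ in $G_1,\dots,G_D$.} In the basis of Pauli matrices $\sigma_1,\sigma_2,\sigma_3$,
\[
M_{ab}=\tfrac12\Tr\big[(\sigma_a\otimes I)\,\mc C\,(\sigma_b\otimes\tau)\,\mc C\ct\big],
\]
where $\sigma_b$ acts on the chosen input and $\sigma_a$ on the chosen output. The unitary $\mc C$ is linear in each gate, so each $M_{ab}$ has bidegree at most $1$.

\emph{It takes the value $1$.} Let each $G_i$ permute its $k$ qubits so as to send the incoming wire of the path to the outgoing one. The input qubit then travels along the path without interacting with any other qubit, and $M$ is the identity.

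Now apply Theorem~\ref{thm:moment} to $F=\det M$, with $n=2^k$ and $d=3$. It gives
\[
\E|\det M|^{-1/12}\le2^{4^kD}.
\]
By Markov's inequality, with probability at least $1-\gamma$,
\[
|\det M|\ge\big(2^{-4^kD}\gamma\big)^{12}\ge(2^{-D}\gamma)^{12\cdot4^k}.
\]
This holds for every value of the gates off the path, so \eqref{eq:det} completes the proof.
\end{proof}

\section{Removing the Dependence on Dimension}\label{sect:free}

In this section we prove Theorem~\ref{thm:free}. The factor $2^{n^2}$ in Theorem~\ref{thm:anticc} reflects the number of rotations in Lemma~\ref{lemma:cover}. If the projections may depend on the target unitary, five rotations are enough.

\begin{lemma}[cf.\ \cite{Rad}]\label{lemma:five}
Every $V\in\ugrp(n)$ equals $R_{P_1}(w_1)\cdots R_{P_5}(w_5)$ for some orthogonal projections $P_1,\dots,P_5$ and some $w\in\T^5$.
\end{lemma}

\begin{proof}
A scalar unitary has the form $R_I(w_1)$, and a unitary involution has the form $R_P(-1)$. So it suffices to write $V$ as a product of four unitary involutions when $\det V=1$.

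Take an orthonormal eigenbasis $v_1,\dots,v_n$, indexed modulo $n$, with eigenvalues $\lambda_1,\dots,\lambda_n$. Define unitaries by $\Lambda v_j=\lambda_1\cdots\lambda_jv_j$ and $Sv_j=v_{j+1}$ for $1\le j\le n$. Since $\lambda_1\cdots\lambda_n=1$, we have $V=\Lambda S\Lambda^{-1}S^{-1}$. Also $S=AB$ for the involutions $Av_j=v_{1-j}$ and $Bv_j=v_{-j}$. Hence $V=(\Lambda A\Lambda^{-1})(\Lambda B\Lambda^{-1})BA$.
\end{proof}

Let $s=t/5=1/(20d)$, and write $\|F\|_q=(\E|F|^q)^{1/q}$ for $q>0$.

\begin{lemma}\label{lemma:compare}
Let $F:\ugrp(n)\to\C$ have bidegree at most $d$, with $F\not\equiv0$. Then
\begin{enumerate}
\item[(a)] $\E|F|^{s}\cdot\E|F|^{-s}\le2$;
\item[(b)] $\|F\|_{2q}\le2^{1/s}\|F\|_q$ for every $q>0$.
\end{enumerate}
\end{lemma}

We first derive the consequences, and prove the lemma in Section~\ref{sect:compare}.

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Choose an integer $j$ with $2\le2^js<4$. Applying (b) $j$ times gives
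\[
\|F\|_2^s\le\|F\|_{2^js}^s\le2^j\E|F|^s\le80d\cdot\E|F|^s.
\]
Together with (a), this yields
\begin{equation}\label{eq:free}
\E|F|^{-s}\le160d\cdot\|F\|_2^{-s}.
\end{equation}
The theorem follows by Markov's inequality.
\end{proof}

\begin{corollary}
Theorem~\ref{thm:mixing} also holds with $c_k=6k+540$.
\end{corollary}

\begin{proof}
We use a standard comparison of norms. The functions of bidegree at most $d$ on $\ugrp(n)$ form a translation-invariant space of dimension $m\le(n^2+1)^{2d}$. For an orthonormal basis $f_1,\dots,f_m$, the function $\sum_i|f_i|^2$ does not depend on the basis. It is thus translation-invariant, and so equals its mean $m$. By Cauchy--Schwarz, $\|F\|_\infty\le\sqrt m\,\|F\|_2$ on this space.

For $d=3$ and $n=2^k$, inequality \eqref{eq:free} now gives $\E|F|^{-1/60}\le K\|F\|_\infty^{-1/60}$, where $K=480(4^k+1)^{1/20}$. Apply this to $\det M$ one gate at a time, as at the end of the proof of Lemma~\ref{lemma:torus}, to get $\E|\det M|^{-1/60}\le K^D$. So $|\det M|\ge\gamma^{60}K^{-60D}$ with probability at least $1-\gamma$. Since $K^{60}\le2^{6k+540}$, the claim follows from \eqref{eq:det}.
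\end{proof}

\subsection{Proof of Lemma \ref{lemma:compare}}\label{sect:compare}

Let $U$ be Haar random. For each part we prove an inequality for every fixed $V=R_{P_1}(w_1)\cdots R_{P_5}(w_5)$. We then average it over an independent Haar random $V$, which makes $U$ and $UV$ independent and Haar random.

\begin{proof}[Proof of (a)]
By Theorem~\ref{thm:moment}, $F\neq0$ almost everywhere. Fix a rotation $R_P(\omega)$ and let $p_U(z)=F(UR_P(z))$. Replacing $U$ by $UR_P(z)$ and using Lemma~\ref{lemma:torus} with $N=1$,
\[
\E_U\left|\frac{F(UR_P(\omega))}{F(U)}\right|^t
=\E_U\E_z\left|\frac{p_U(z\omega)}{p_U(z)}\right|^t
\le\E_U\Big[\|p_U\|_\infty^t\,\E_z|p_U(z)|^{-t}\Big]\le2.
\]
Let $V_j$ be the product of the first $j$ factors of $V$. Each $UV_{j-1}$ is Haar random, so H\"older's inequality gives
\[
\E_U\left|\frac{F(UV)}{F(U)}\right|^s\le\prod_{j=1}^5\left(\E_U\left|\frac{F(UV_j)}{F(UV_{j-1})}\right|^t\right)^{1/5}\le2.
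\]
Averaging over $V$ proves (a).
\end{proof}

\begin{proof}[Proof of (b)]
Let $V(z)=R_{P_1}(z_1)\cdots R_{P_5}(z_5)$. For fixed $U$, consider the Laurent polynomials
\[
f(z)=F(UV(z)),\qquad g(z)=F(UV(z)V).
\]
Both take the value $F(UV)$, the first at $z=w$ and the second at $z=(1,\dots,1)$. By Cauchy--Schwarz and Lemma~\ref{lemma:torus} with $N=5$, we have $\E_z|fg|^{-t/2}\le2^5|F(UV)|^{-t}$. Power means increase with the exponent, so
\[
\big(\E_z|fg|^q\big)^{1/q}\ge\big(\E_z|fg|^{-t/2}\big)^{-2/t}\ge2^{-2/s}\,|F(UV)|^2.
\]
Raise this to the power $q$ and average over $U$. Since $UV(z)$ is Haar random for each $z$, we obtain
\[
\E|F|^{2q}\le2^{2q/s}\,\E_U|F(U)F(UV)|^q.
\]
Averaging over $V$ turns the right side into $2^{2q/s}(\E|F|^q)^2$, which proves (b).
\end{proof}

\end{document}
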